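# Parikh's theorem for Process Rewrite Systems and a class of action-based counting properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Process Rewrite Systems (PRSs) extend Petri nets with recursion. Given finitely many sets of rules, Bozzelli showed how to decide which of them can occur, and which infinitely often, along an infinite derivation. We ask *how many times* they can occur. We prove that the count vectors of the derivations between two given terms form the Parikh image of a Petri net language (with silent transitions and a final marking), and that the net can be built in polynomial time. The same holds for infinite derivations, once infinite counts are coded by flags. The main tool is an exchange theorem for sums of Petri net runs, which shows that these Parikh images are closed under Kleene star in polynomial time. As a consequence, model checking PRSs (restricted to infinite runs) against Boolean combinations of recurrence properties and linear constraints on total action counts is Ackermann-complete.

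## 1 Introduction

Process Rewrite Systems [15] add procedure calls to Petri nets. A callee is a net of its own. It runs in parallel with the rest of its caller, may make further calls, and returns on reaching a prescribed marking exactly. Model checking PRSs against action-based linear temporal logic (ALTL) is undecidable [2]. Bozzelli [3] obtained a decidable fragment through *Multi Büchi Rewrite Systems* (MBRSs), which are PRSs with several sets of rules called accepting components. Her algorithm replaces a call by a Petri net transition that remembers which components the call uses.

Can recursion still be eliminated if one must remember how many times each component is used? For pushdown processes, Parikh's theorem [16] says that it can. For PRSs there is an obstacle. Every return tests a whole marking, and a derivation may contain any number of returns. A Petri net has only one such test, at the end of its run.

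*Our contribution*: We show that the answer is nevertheless positive.

1. The count vectors of the derivations of an MBRS between two terms, and the coded count vectors of its infinite derivations, are Parikh images of Petri net languages. The nets can be built in polynomial time (Theorem 3.1).
2. Let $S$ be the Parikh image of a Petri net language. Every sum of elements of $S$ is a sum of equally many elements of $S$, at most $B$ of which have norm above $B$. Here $B$ is Ackermannian in the size of the net (Theorem 4.1). This yields a polynomial-time construction of a net for the set of all such sums (Theorem 4.2).
3. The fragment of [3], extended with linear constraints on total action counts, has an Ackermann-complete model-checking problem over infinite runs (Theorem 3.2).

*Plan of the paper*: Section 2 fixes notation and states the results we import. Section 3 states the main theorem and applies it to model checking. Section 4 proves it, first in normal form and then in general. The exchange theorem is proved in the appendix.

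*Related Work*: The result of [3] was extended in [4] to LTL with strict "eventually" and "always" and their past versions. That logic cannot compare counts. Counting constraints for subclasses of PRSs were studied in [2].

The closest result is due to Zetzsche [18]. He showed that grammars whose right-hand sides range over Petri net languages have, effectively, the Parikh images of Petri nets *with nested zero tests*; see [7] for that model. Proposition 4.2 removes the zero tests and takes polynomial time.

The mere existence of a bound $B$ in Theorem 4.1 follows from Jančar's well-quasi-order on runs [8] and Leroux's amalgamation of runs [11]. Bizière, Leroux and Sutre [1] use such an argument to show that reachability sets of branching VASS are VASS sections. It gives no bound, because the minimal runs are not computable (compare [13]). We amalgamate paths in a control graph instead, and repair the counter values with two further runs. Our decomposition of runs adapts those of Kosaraju [9] and of Leroux and Schmitz [14], from whom we take the use of cycle-space dimension. Polynomial size comes from a gadget designed for lower bounds [5, 10].

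## 2 Preliminaries

### 2.1 Process Rewrite Systems

Terms over a finite set $Var$ of variables are given by $t::=\varepsilon\mid X\mid t.t\mid t\|t$. Both operations are associative with unit $\varepsilon$, and $\|$ is commutative. A PRS is a finite set $\Re$ of rules $l\xrightarrow{a}r$, where $l\ne\varepsilon$ and $a$ is an action. A step rewrites $C[l]$ into $C[r]$, for a context $C::=\Box\mid C\|t\mid t.C$. Thus, as in [3], the right factor of a sequential composition runs first. A *derivation* is a finite or infinite sequence of steps.

A PRS is in *normal form* if every rule is a PAR rule (no "." occurs in it), a *push* rule $X\to Y.Z$, or a *pop* rule $Y.W\to W'$, where $X,Y,Z,W,W'\in Var$.

### 2.2 VASS sets

A *vector addition system with states* (VASS) is a finite automaton whose transitions add integer vectors to counters that must stay nonnegative. Some counters are designated as outputs. A run is accepting if it starts in the initial state with all counters zero, and ends in the final state with all non-output counters zero. The VASS *defines* the set of output vectors of its accepting runs.

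These *VASS sets*, also called sections, are exactly the Parikh images of Petri net languages with silent transitions and a final marking. All numbers are written in unary, and $\|\cdot\|$ on vectors is the maximum norm.

Let $F_0(x)=x+1$ and $F_{k+1}(x)=F_k^{x+1}(x)$. A quantity is *Ackermannian* in $s$ if it is at most $F_{p(s)}(p(s))$ for a fixed polynomial $p$. VASS reachability is Ackermann-complete [5, 12, 14]. We use three further known results.

**Proposition 2.1** ([14, Section 5]). *There is a constant $c$ such that every positive instance of VASS reachability with $d$ counters and size $s$ has a witnessing run of length at most $F_{d+c}(s)$.*

**Proposition 2.2** ([10, Theorem 8]). *Given $k$, one can build in polynomial time a VASS defining $\{(B,C,BC):C\ge1\}$ for some even $B\ge 2F_k(k)$.*

In [10] one has $B=4A_i(j)$ for given $i,j$, where $A_1(x)=2x$ and $A_{i+1}(x)=A_i^x(1)$. An induction on $k$ shows $F_k(x)+3\le A_{2k+1}(x+3)$, which gives the form above.

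**Proposition 2.3** ([6]). *Consider finitely many nodes, each with a type and a prescribed number of children of each type. They can be assembled into one tree with a root of type $\tau_0$ if and only if:*

1. *for each $\tau$, the number of nodes of type $\tau$ is the total prescribed number of children of type $\tau$, plus one if $\tau=\tau_0$;*
2. *every type that occurs is reachable from $\tau_0$, where $\tau'\to\tau$ is an edge when some node of type $\tau'$ requires a child of type $\tau$.*

## 3 Counting in Multi Büchi Rewrite Systems

**Definition 3.1.** An MBRS [3] is a PRS $\Re$ with *components* $\Re_1,\dots,\Re_n\subseteq\Re$. The *weight* of a rule is the vector in $\{0,1\}^n$ indicating the components that contain it. The *count* of a derivation is the sum of the weights of its steps, in $(\mathbb N\cup\{\infty\})^n$. Its *code*, in $\mathbb N^{2n}$, replaces each finite entry $k$ by $(k,0)$ and each entry $\infty$ by $(0,1)$.

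The finite and infinite maximals of [3] are the sets of nonzero entries and of infinite entries of the count. Our main result describes the count itself.

**Theorem 3.1.** *Given an MBRS and terms $t,t'$, one can build in polynomial time VASSs defining:*

1. *the set of counts of the derivations from $t$ to $t'$;*
2. *the set of codes of the counts of the infinite derivations from $t$.*

*Conversely, every VASS set has the form (1) for an MBRS with PAR rules only.*

For the converse, use one variable for each state and each counter, and one rule for each transition. Add a rule erasing the final state, and let component $i$ consist of a rule erasing one token of output $i$. Take the initial state as $t$, and $t'=\varepsilon$. Erasures can always be postponed to the end, so the counts are exactly the outputs.

### 3.1 Model-checking of PRSs

We give the application before the proof. Let $\psi$ range over propositional formulae on actions, and let $\#\psi$ be the number of actions of a run that satisfy $\psi$. Consider the formulae

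$$\varphi::=GF\psi\ \mid\ P(\#\psi_1,\dots,\#\psi_m)\ \mid\ \neg\varphi\ \mid\ \varphi\wedge\varphi, \tag{1}$$

where $P$ is a linear inequality or congruence. The atom $GF\psi$ holds when $\#\psi=\infty$. An atom $P$ holds when its arguments are finite and satisfy it.

Since $F\psi$ is $GF\psi\vee\#\psi\ge1$, this logic contains the fragment of [3]. It also expresses non-regular properties such as $GF\,req\ \vee\ \#req=\#grant$.

**Theorem 3.2.** *Deciding whether all infinite runs of a PRS from a given term satisfy a formula (1) is Ackermann-complete. The complement reduces in polynomial time to VASS reachability.*

*Proof.* For each $\psi$ in the formula $\varphi$, take as a component the rules whose action satisfies $\psi$. The truth of $\varphi$ on a run depends only on its count. Run the VASS of Theorem 3.1(2), check that its output violates $\varphi$, and empty the counters. The check needs polynomially many zero tests, which Proposition 4.1 below removes.

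For hardness, translate a VASS without outputs into PAR rules as above, with initial state $X$. Add $Y\xrightarrow{a}Y$ with $Y$ and $a$ fresh. Then $Y.X$ has a run satisfying $GFa$ exactly when the VASS has an accepting run. ∎

## 4 Parikh's theorem for MBRSs

We begin with results on VASS sets. A *counter program* is a VASS that may also test counters for zero.

**Proposition 4.1** (after [10, Section 4]). *Given a counter program and a number $k$ such that each of its outputs is produced by some run with at most $F_k(k)$ tests, one can build in polynomial time a VASS defining the same set.*

*Proof.* Use Proposition 2.2 to put $(B,C,BC)$ into new counters $\mathsf b,\mathsf c,\mathsf d$. Add to the program a counter that it never uses. Simulate the program, updating $\mathsf c$ so that $\mathsf c$ and the program counters always sum to $C$.

To test $z_0$, list the other program counters and $\mathsf c$ as $z_1,\dots,z_e$. Move any number of tokens from $z_1$ to $z_0$, then from $z_2$ to $z_1$, and so on. Then move tokens from $z_{e-1}$ to $z_e$, from $z_{e-2}$ to $z_{e-1}$, and so on. Decrement $\mathsf d$ for each token moved, and finally subtract 2 from $\mathsf b$.

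The first pass moves at most $C-z_0$ tokens and the second at most $C$. So moving $2C$ tokens is possible exactly when $z_0=0$, and doing so restores all the $z_i$.

At the end, test the unused counter any number of times and empty $\mathsf c$. Acceptance requires $\mathsf b=\mathsf d=0$. Hence there were $B/2$ tests, each moving $2C$ tokens, and all were correct. Conversely, every run with at most $B/2$ tests can be simulated when $C$ is large. ∎

Copying, adding or comparing counters exactly takes a constant number of tests. We may therefore run several VASSs and *post-process* their outputs by polynomially many such operations.

The next theorem is proved in the appendix.

**Theorem 4.1 (Exchange).** *Let $S$ be defined by a VASS. There is a $B$, Ackermannian in the size of the VASS, such that for every $h$, each sum of $h$ elements of $S$ is also a sum of $h$ elements of $S$ of which at most $B$ have norm above $B$.*

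No primitive recursive bound is possible, since Proposition 2.2 gives small VASSs defining a single huge number.

**Theorem 4.2.** *Given a VASS defining $S\subseteq\mathbb N^k$, one can build in polynomial time a VASS defining the set $S^*$ of finite sums of elements of $S$.*

*Proof.* Consider a counter program that performs any number of rounds. A round runs the given VASS and tests its non-output counters, obtaining some $v\in S$. It then does one of two things:

- it moves $v$ to the result counters; or
- it guesses a number $h$ and adds $hv$ to the result counters, by copying $h$ once for each token of $v$.

The round ends by checking that $v$ is used up and resetting $h$. This program defines $S^*$.

By Theorem 4.1, each element of $S^*$ needs at most $B$ rounds of the first sort and at most $(B+1)^k$ of the second, the latter with $\|v\|\le B$. The number of tests is thus Ackermannian, and Proposition 4.1 applies. ∎

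A *VASS grammar* consists of a finite set $\mathcal T$ of types and, for each $\tau\in\mathcal T$, a VASS defining a set $S_\tau\subseteq\mathbb N^{\mathcal T}\times\mathbb N^k$. Its *trees* are the finite trees in which each node has a type $\tau$, a label $(c,w)\in S_\tau$, and exactly $c(\tau')$ children of each type $\tau'$. The weight of a tree is the sum of its vectors $w$.

**Proposition 4.2.** *Given a VASS grammar and a type $\tau_0$, one can build in polynomial time a VASS defining the weights of the trees with a root of type $\tau_0$.*

*Proof.* By Theorem 4.2, produce $(h_\tau,c_\tau,w_\tau)\in(\{1\}\times S_\tau)^*$ for each $\tau$. These are the number of nodes of type $\tau$ and the sum of their labels. The conditions of Proposition 2.3 depend only on these totals. Check them by post-processing, and output $\sum_\tau w_\tau$. ∎

### 4.1 Proof of Theorem 3.1 for MBRSs in normal form

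Here $t$ is a variable $X_0$ and $t'=\varepsilon$. We may assume $\Re_n=\Re$, since a component can be added and later projected away. Every reachable term is a parallel composition of variables and *pending calls* $Y.s$, where the *body* $s\neq\varepsilon$ is again such a term.

Following the idea of [3], we view a call as one transition of a Petri net with places $Var$. The transitions are called *moves*. Each PAR rule is a move with its own weight. Each push rule $X\to Y.Z$ gives the following moves, each requiring a child of a certain type.

| Move | Type of the child | Weight |
|---|---|---|
| $X\to Y$ | $(Z,\varepsilon)$ | that of the push rule |
| $X\to W'$, for each pop rule $Y.W\to W'$ | $(Z,W)$ | the sum for both rules |
| $X\to\varepsilon$ | $(Z,\bot)$ | that of the push rule |

Types $(Z,\bot)$ are *open*, and stand for calls that do not return. The other types are *closed*.

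**Definition 4.1.** In a *call tree*, each node has a type $(Z,o)$ and a finite or infinite sequence of moves that can be fired from the marking $Z$. Each occurrence of a move from the table *creates* one child of the required type. The subtree of a closed node contains only closed nodes and finitely many moves, and the sequence of that node ends in the marking $o$. The count of the tree is the total weight of its moves.

**Lemma 4.1.** *The counts of the derivations from $X_0$ to $\varepsilon$ are those of the call trees with root type $(X_0,\varepsilon)$. The counts of the infinite derivations from $X_0$ are those of the call trees with root type $(X_0,\bot)$ and infinitely many moves.*

*Proof.* Take a derivation, and fix the position rewritten by each step. Each push step starts a call. The call ends when its body becomes $\varepsilon$ or a pop rule is applied to it; otherwise it never ends.

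Take as nodes the calls and a root, whose body is the whole term. Each PAR or push step takes place at the top level of the body of one node. List these steps in order, and replace each push step by the move describing the fate of its call.

At any time, the marking of a node consists of the top-level variables of its body and the results of those pending calls that will end. So the moves can be fired. A call ends only when its body has no pending call, so closed nodes have the required form. Each move accounts for one or two steps, and the count is preserved.

Conversely, by induction on height, a closed node of type $(Z,o)$ yields a derivation from $Z$ to $o$ with the count of its subtree. A move with a closed child can therefore be simulated without interruption.

Enumerate the moves of the open nodes so that each follows the earlier moves of its node and the move that created its node. This is possible because there are countably many moves, each with finitely many predecessors. Simulate them in this order, applying just the push rule when the child is open. The top level of the body of an open node always contains its current marking, so every move can be simulated. If such a body becomes $\varepsilon$, no moves remain in its subtree, and its parent merely gains an unused variable. ∎

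We next describe infinite call trees by finite ones. The two kinds of loop below correspond to the parallel and sequential cases in [3].

**Definition 4.2.** A *certificate* is a call tree with root type $(X_0,\bot)$ and finitely many moves, together with one or more *loops* whose *regions* are pairwise disjoint. A loop has one of two forms.

- **P.** A nonempty suffix of the sequence of an open node, with nonnegative effect on every place. Its region consists of these moves and all moves below them.
- **S.** An open node $v$ and a proper descendant $v'$ that has the same type and an empty sequence. Its region consists of all moves in the subtree of $v$.

Entry $i$ of the *value* of the certificate is $\infty$ if some move in a region has positive $i$-weight. Otherwise it is the total $i$-weight of the tree.

**Lemma 4.2.** *The counts of the infinite derivations from $X_0$ are exactly the values of the certificates.*

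*Proof.* We use Lemma 4.1. Given a certificate, repeat each P-loop forever, with copies of the subtrees below it. For each S-loop, substitute the subtree of $v$ for $v'$ again and again. All ancestors of an open node are open, so the result is a call tree. Moves in regions are repeated infinitely often and the others occur once. Hence its count is the value of the certificate.

Conversely, take a call tree with infinitely many moves. Let $K^\omega$ be the set of components with infinite count; it contains $n$. For $i\in K^\omega$, descend from the root, as long as possible, to a child whose subtree has infinite $i$-count. Either we obtain an infinite branch of open nodes, or we stop at an open node. In the latter case, infinitely many moves of that node have positive $i$-weight in themselves or below them. Call this branch or node the *end* of $i$.

A *prefix* is a set of move occurrences that contains, with each move, the earlier moves of its node and the move that created its node. If the move creates a closed node, the set must also contain all moves below it. Every finite set of moves lies in a finite prefix, and a finite prefix is a call tree.

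Choose $\delta$ larger than the depth of every end node, and such that distinct end branches have distinct nodes at depth $\delta$. Choose a finite prefix $U$ containing:

- all moves of positive weight in a component outside $K^\omega$;
- the moves that create the end nodes and the depth-$\delta$ nodes of the end branches.

For each end $e$ we choose a node $v_e$ and a region $R_e$ disjoint from $U$. For each $i$ with end $e$, we also choose a *witness*, a move of positive $i$-weight in $R_e$.

*If $e$ is a node*, let $v_e=e$. By Dickson's lemma, its markings have an infinite nondecreasing subsequence. Choose two positions of this subsequence after all the moves of $e$ in $U$. Let $R_e$ be the segment between them, with everything below it. If the positions are far enough apart, the witnesses exist.

*If $e$ is a branch*, choose $v_e$ on it at depth at least $\delta$, such that its type recurs infinitely often on $e$ and its subtree has no move of $U$. Let $R_e$ be this subtree, and choose the witnesses. Then choose a deeper node $v'_e$ on $e$ with the same type and with none of these witnesses in its subtree.

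Consider the path from the root to a move of $R_e$. Its nodes strictly below $v_e$ are created by moves of $R_e$, hence not by moves of $U$. This has two consequences.

(a) An end node $e'\ne e$ on this path is a proper ancestor of $v_e$. By the choice of $U$, the path leaves $e'$ by a move of $U$.

(b) The path avoids the depth-$\delta$ node of every end branch $e'\ne e$. That node would have to be $v_e$ or an ancestor of $v_e$, contrary to the choice of $\delta$.

By (a) and (b), the regions are pairwise disjoint. Take the least prefix containing $U$, the segments, the witnesses and the moves that create the nodes $v'_e$. By (a), each segment is now a suffix of the sequence of its node. By (b) and the choice of $v'_e$, each $v'_e$ has an empty sequence. So we have a certificate.

Each component in $K^\omega$ has a witness in a region. All the weight of the other components lies in $U$, outside the regions. Thus the value is the original count. ∎

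We can now build the VASS grammars. For part (1) of the theorem, use the closed types. The VASS for $(Z,o)$ simulates the net from $Z$ to $o$ without creating open children, and outputs the numbers of children and the total weight. Lemma 4.1 and Proposition 4.2 give the result.

For part (2), give each type a mode, which is *out*, *in*, or a variable $Y$. Mode $Y$ marks the path from $v$ to $v'$ in an S-loop of type $(Y,\bot)$. Weights are pairs $(f,g)\in\mathbb N^n\times\mathbb N^n$. An *outer* move adds its weight to $f$ and gives its child mode *out*. An *inner* move adds its weight to $g$ and gives its child mode *in*. The allowed sequences are as follows.

- A closed type in mode *out* (or *in*) has the sequences of part (1), made of outer (or inner) moves.
- $(Z,\bot)$ in mode *in* has any finite firing sequence of inner moves.
- $(Z,\bot)$ in mode *out* has outer moves followed by inner moves, where the inner part has nonnegative effect. Alternatively, it has no moves and a single child $(Z,\bot)$ in mode $Z$, which stands for the same node and starts an S-loop.
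- $(Z,\bot)$ in mode $Y$ has inner moves, but exactly one open child receives mode $Y$. If $Z=Y$, it may instead have the empty sequence.

There are $O(|Var|^2)$ types with modes, and each has a VASS of polynomial size. Nonnegative effect is checked by counting the tokens produced and consumed, and comparing them by post-processing.

Ignoring loops without moves, the trees rooted at $(X_0,\bot)$ in mode *out* with $g(n)>0$ describe exactly the certificates. Apply Proposition 4.2 and check $g(n)>0$. For each $i$, output $(0,1)$ if $g(i)>0$, and $(f(i),0)$ otherwise. Lemma 4.2 gives part (2).

### 4.2 Proof of Theorem 3.1 for unrestricted MBRSs

For part (1) we may assume $t'=\varepsilon$: start from $Y.t$ with $Y$ fresh, and add the rule $Y.t'\to\varepsilon$ with weight zero. In both parts we may assume $t\ne\varepsilon$. We use a variant of the normal form constructions of [3, 15].

Fix $\varepsilon$-free parse trees for $t$ and for the nonempty sides of the rules, with "." associated to the right. Let $\mathcal S$ be the set of their subterms, identified modulo the laws of Section 2.1. Introduce a variable $\langle s\rangle$ for each $s\in\mathcal S$, with $\langle X\rangle=X$, and put $\langle\varepsilon\rangle=\varepsilon$.

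Replace each rule $l\to r$ by $\langle l\rangle\to\langle r\rangle$, with the same action and weight. For the inner nodes of the parse trees, add *auxiliary* rules with a fresh action and weight zero, in both directions:

$$\langle s\|s'\rangle\leftrightarrow\langle s\rangle\|\langle s'\rangle,\qquad \langle s.s'\rangle\leftrightarrow\langle s\rangle.\langle s'\rangle .$$

The new system is in normal form and is built in polynomial time. Substituting $s$ for each $\langle s\rangle$ turns auxiliary steps into equalities, and the other steps into steps of $\Re$.

For the opposite direction, define a partial map $\phi$ on terms. It fixes $\varepsilon$ and the variables, and commutes with $\|$. It sends $s.u$ to $\langle s\rangle.\phi(u)$ when $u\ne\varepsilon$ and $s\in\mathcal S$ is not a sequential composition. By induction on the parse trees, $\phi(s)$ is defined for $s\in\mathcal S$, and auxiliary rules convert $\phi(s)$ and $\langle s\rangle$ into each other.

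Suppose $\phi(C[l])$ is defined. It equals $\phi(C)[\phi(l)]$, where the hole is treated as a variable. It therefore rewrites to $\phi(C)[\phi(r)]$ by auxiliary steps and one step $\langle l\rangle\to\langle r\rangle$. This term is $\phi(C[r])$, unless $r=\varepsilon$ and the hole directly follows a sequential factor $s$. In that case we also convert $\langle s\rangle$ into $\phi(s)$. Hence every derivation from $t$ can be simulated from $\langle t\rangle$.

The two systems thus have the same counts of derivations to $\varepsilon$. For infinite derivations, add a component containing all non-auxiliary rules, apply Section 4.1, and keep the outputs in which this component is infinite. This proves Theorem 3.1. ∎

## Conclusion

Recursion adds nothing to the counting power of Petri nets with a final marking, and it can be removed in polynomial time. The proof relies on the fact that a callee receives no unbounded data from its caller, so work can be moved from one call to another. We leave open whether a similar theorem holds for nested zero tests, where counters do pass between iterations. We also do not know whether the *number* of large summands in Theorem 4.1 can be made elementary while the norm threshold stays Ackermannian.

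# APPENDIX

## A Definitions and simple properties

For vectors over $\mathbb N_\omega=\mathbb N\cup\{\omega\}$, write $m\sqsubseteq x$ if $m$ agrees with $x$ wherever $x$ is finite. By the usual encoding of states as counters, we replace the VASS of Theorem 4.1 by a finite set of actions $A\subseteq\mathbb Z^d$. A *run* is a sequence of vectors in $\mathbb N^d$ whose successive differences lie in $A$. The set $S$ is a projection of

$$R=\{m\in\mathbb N^d:\ m_{in}\to^*m,\ m\sqsubseteq y_{out}\}$$

for suitable $m_{in}\in\mathbb N^d$ and $y_{out}\in\mathbb N_\omega^d$. It suffices to prove the theorem for $R$. Let $s_0\ge2$ be the size of these data; it bounds $d$, $|A|$ and the norms of the actions.

**Definition A.1.** A *block* $(I,x,G,y)$ consists of:

- a set $I\subseteq\{1,\dots,d\}$;
- a finite strongly connected graph $G$ with vertices in $\mathbb N^I$ and edges of the form $(p,a,p+a|_I)$, where $a\in A$;
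- vectors $x,y\in\mathbb N_\omega^d$ such that $x|_I$ and $y|_I$ are vertices of $G$.

A run from $m$ to $m'$ *fits* the block if $m\sqsubseteq x$, $m'\sqsubseteq y$, and its actions label a path of $G$ from $x|_I$ to $y|_I$.

The *effect* $\Delta(\sigma)$ of a path is the sum of its actions. Cycles need not be simple and may be empty. Let $V(G)\subseteq\mathbb Q^d$ be the vector space spanned by the effects of the cycles of $G$.

**Definition A.2.** A *scheme* is an alternating sequence $b_0a_1b_1\cdots a_kb_k$ of blocks and actions. Its first vector $x$ is $m_{in}$, and its last vector $y$ satisfies $y\sqsubseteq y_{out}$. A *fitting run* is a run with a factorization into *pieces* fitting the blocks, separated by the actions $a_j$.

The *size* of a scheme is $s_0$, plus the numbers of blocks, vertices and edges, plus all finite entries of the vertices and of the vectors $x,y$.

Every fitting run ends in $R$. Below, $s$ is the size of the scheme under discussion. "Elementary" means bounded by a fixed elementary function, independent of $A$ and $d$.

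**Lemma A.1.** *There is a constant $c_1$ such that a scheme with a fitting run has one whose length and vector norms are at most $\ell(s)=F_{d+c_1}(s)$.*

*Proof.* The scheme is a VASS with at most $2ds$ equality tests, each passed exactly once. Make them zero tests by subtracting and restoring constants.

We remove the tests with a controlling counter, as in [5]. The new counter holds a sum with one term per test. That term is the value tested if the test has been passed, and the current value of its counter otherwise. The control state determines which tests remain, so each transition changes this sum by a constant. The sum is never negative, and it is zero at the end exactly when all tests succeeded.

Finally, let the original counters be emptied. We obtain a reachability instance with $d+1$ counters and size polynomial in $s$. Apply Proposition 2.1. ∎

Fix a block, and put $p=x|_I$ and $q=y|_I$.

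A *forward pump* is a cycle $u$ at $p$ such that, for each $j\notin I$ with $x(j)$ finite, we have $\Delta(u)(j)\ge1$ and $x(j)+\Delta(u')(j)\ge0$ for all prefixes $u'$ of $u$.

A *backward pump* is a cycle $v$ at $q$ such that, for each $j\notin I$ with $y(j)$ finite, we have $\Delta(v)(j)\le-1$ and $y(j)-\Delta(v')(j)\ge0$ for all suffixes $v'$ of $v$.

**Lemma A.2.** *There is an elementary $H(s)$ with the following property. If some run fits the block and each coordinate outside $I$ exceeds $H(s)$ somewhere on that run, then the block has both pumps, of length at most $H(s)$.*

*Proof.* We follow Rackoff's induction [17], as in [14]. Put

$$T=s^2+s+1,\qquad l_0=0,\qquad h_k=T+s\,l_{k-1},\qquad l_k=s\,h_k^k+l_{k-1}.$$

Consider $k$ coordinates with given initial values. Suppose a path keeps them nonnegative, and each of them is at least $h_k$ at some time. We claim that some path of length at most $l_k$, from the same vertex and values, keeps them nonnegative and ends with all of them at least $T$.

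This is trivial for $k=0$. Otherwise, cut the path at the first time some coordinate $j$ is at least $h_k$. By removing repetitions of the vertex together with the $k$ values, shorten the first part to at most $s\,h_k^k$ steps. Apply induction to the second part and the other coordinates. Coordinate $j$ then stays at least $h_k-s\,l_{k-1}=T$. This proves the claim.

Apply it to the coordinates $j\notin I$ with $x(j)$ finite, and return to $p$ by a simple path. On that path they stay at least $T-s^2>x(j)$, so we get a forward pump. The backward case is symmetric. We can take $H(s)=h_s+l_s+s$. ∎

A *backbone* is a triple $(\alpha,\theta,\beta)$ as follows. For some vertex $w$, $\alpha$ is a simple path from $p$ to $w$, and $\beta$ is a simple path from $w$ to $q$. Moreover $\theta$ is a cycle at $w$, of length at most $s^2$, such that the subgraph $G_\theta$ that it traces satisfies $V(G_\theta)=V(G)$. A path from $p$ to $q$ is *$N$-rich* for the backbone if it contains the edge sequence $\alpha\theta^N\beta$ as a subsequence.

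**Lemma A.3.** *Let $N\ge1$, and let $\sigma$ be a path from $p$ to $q$ that is $N$-rich for no backbone. Then $\sigma$ can be cut into at most $(Ns^3)^s$ parts, separated by single edges, each lying in a strongly connected subgraph $G'$ with $\dim V(G')<\dim V(G)$.*

*Proof.* We show by induction on $e$ that a factor of $\sigma$ lying in a strongly connected subgraph $G'$ with $e$ edges needs at most $(Ns^3)^e$ parts. If $V(G')\ne V(G)$, one part suffices.

Otherwise, take a cycle $\theta$ of length at most $s^2$ through all edges of $G'$, based at the first vertex of the factor. The factor does not contain $\theta^N$ as a subsequence. If it did, erasing cycles from the parts of $\sigma$ before and after that occurrence would give $\alpha$ and $\beta$, and $\sigma$ would be $N$-rich.

So greedy matching of $\theta^N$ fails. The matched edges cut the factor into at most $Ns^2$ parts, each avoiding some edge of $G'$. Each part crosses at most $s$ strongly connected components of $G'$ without that edge. Apply induction to these. ∎

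The next lemma lets copies of $\theta$ pay for the removal of an arbitrary cycle.

**Lemma A.4.** *Let $(\alpha,\theta,\beta)$ be a backbone, and let $\zeta,\zeta'$ be cycles at $p$. There are $\kappa\ge1$ and a cycle $\lambda$ at $w$ such that*

$$\Delta(\lambda)=\kappa\Delta(\theta)+\Delta(\zeta')-\Delta(\zeta).$$

*Both $\kappa$ and $|\lambda|$ are elementary in $s+|\zeta|+|\zeta'|$.*

*Proof.* Surround $\zeta$ and $\zeta'$ by the same two simple paths to make them cycles at $w$. This preserves the difference of their effects.

Since $\Delta(\zeta)\in V(G_\theta)$, Cramer's rule gives elementary integers $k\ge1$ and $k_i$ with $k\Delta(\zeta)=\sum_ik_i\Delta(\zeta_i)$, for at most $d$ simple cycles $\zeta_i$ of $G_\theta$. Put $\kappa=1+\sum_i|k_i|$. The edge multiset $\kappa\theta-\sum_ik_i\zeta_i$ is balanced at every vertex and positive on every edge of $G_\theta$. By Euler's theorem it forms a cycle $\lambda'$ at $w$. Take $\lambda=\lambda'\zeta^{k-1}\zeta'$. ∎

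## B Merging four runs

A block is *pumpable* if it has both pumps of length at most $H(s)$. A run from $m$ to $m'$ that fits it is *$N$-large* if $m(j)\ge N$ whenever $x(j)=\omega$, and $m'(j)\ge N$ whenever $y(j)=\omega$.

**Lemma B.1.** *There is an $N=N(s)$, elementary in $\ell(s)$, with the following property. Let $m_k\xrightarrow{\sigma_k}m'_k$, for $k=0,\dots,4$, fit a pumpable block. Suppose that $|\sigma_0|,\|m_0\|,\|m'_0\|\le\ell(s)$, and that the other four runs are $N$-large and $N$-rich for one backbone. Then there is a run*

$$m_1+m_2+m_3+m_4-3m_0\ \to^*\ m'_1+m'_2+m'_3+m'_4-3m'_0 .$$

*Proof.* We superimpose runs 2 and 3 along the backbone, and spend the edges saved on pumps. Runs 1 and 4 supply tokens in the coordinates that the pumps do not control.

Let $(\alpha,\theta,\beta)$ be the backbone, $u$ and $v$ the pumps, and $\pi$ a simple path from $q$ to $p$. Apply Lemma A.4 twice with $\zeta'=\alpha\beta\pi$, first to $\zeta=(\sigma_0\pi)^3$ and then to $\zeta=u\alpha\beta v\pi$. This gives

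$$\Delta(\lambda_0)=\kappa_0\Delta(\theta)+\Delta(\alpha\beta)-3\Delta(\sigma_0)-2\Delta(\pi),$$

$$\Delta(\lambda_1)=\kappa_1\Delta(\theta)-\Delta(u)-\Delta(v).$$

*The path.* Let $E$ be a parameter, fixed below, and write

$$\gamma=\alpha\,\theta^{\kappa_0+E\kappa_1}\beta=e_1\cdots e_L.$$

If $N\ge\kappa_0+E\kappa_1$, richness gives

$$\sigma_2=\eta_0e_1\eta_1\cdots e_L\eta_L,\qquad \sigma_3=\eta'_0e_1\eta'_1\cdots e_L\eta'_L .$$

Since $\gamma$, $\sigma_2$ and $\sigma_3$ are all paths from $p$ to $q$, each $\eta_k$ and $\eta'_k$ is a cycle at the vertex reached by $e_1\cdots e_k$. Hence $\eta_0\eta'_0e_1\eta_1\eta'_1\cdots e_L\eta_L\eta'_L$ is a path from $p$ to $q$.

In this path, insert $\lambda_0$ where the prefix $\alpha\theta^{\kappa_0}$ of $\gamma$ is completed. For $i=1,\dots,E$, insert $\lambda_1$ where $\alpha\theta^{\kappa_0+i\kappa_1}$ is completed. Call the result $\mu$. Then

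$$\Delta(\mu)=\Delta(\sigma_2)+\Delta(\sigma_3)-3\Delta(\sigma_0)-2\Delta(\pi)-E\Delta(u)-E\Delta(v).$$

So the path

$$\rho=u^E\,\sigma_1\,\pi\,\mu\,\pi\,\sigma_4\,v^E$$

leads from $p$ to $q$ and has the required effect. It remains to show that it stays nonnegative from $m=m_1+\dots+m_4-3m_0$.

*The intermediate vectors.* The effect of a prefix of $\mu$ is the sum of the effects of prefixes of $\sigma_2$ and $\sigma_3$, minus that of a prefix of $\gamma$, plus that of the inserted edges. Each completed copy of $\lambda_1$ combines with a copy of $\theta^{\kappa_1}$ in $\gamma$ to contribute $-\Delta(u)-\Delta(v)$. The number of remaining edges of $\gamma$ and inserted edges is bounded independently of $E$.

Therefore every vector reached within $\sigma_1\pi\mu\pi\sigma_4$ has the form

$$z_1+z_2+z_3+z_4+(E-i)\Delta(u)-i\Delta(v)+\epsilon. \tag{2}$$

Here $z_k\ge0$ is a vector on run $k$, and $i\in[0,E]$ is the number of completed copies of $\lambda_1$. The error $\epsilon$, which includes $-3m_0$, satisfies

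$$\|\epsilon\|\le 3\ell(s)+s\bigl(2|\pi|+|\alpha\beta|+(\kappa_0+\kappa_1)|\theta|+|\lambda_0|+|\lambda_1|\bigr).$$

This bound does not involve $E$, so we define $E$ to be it. We require

$$N\ge\kappa_0+E\kappa_1\qquad\text{and}\qquad N\ge E+Es(|u|+|v|).$$

Both right-hand sides are elementary in $\ell(s)$, uniformly over all choices made. This fixes $N(s)$. The last three terms of (2) now sum to a vector of norm at most $N$.

*Nonnegativity.* On $I$ we have $m|_I=p$, and the values along $\rho$ are vertices of $G$. So let $j\notin I$.

- *Within $u^E$.* If $x(j)$ is finite, then $m(j)=x(j)$ and $u$ is a pump. Otherwise $m(j)\ge N-3\ell(s)\ge Es|u|$.
- *Within $\sigma_1$.* Here $i=0$ and $z_4=m_4$. If $x(j)=\omega$, then $z_4(j)\ge N$. Otherwise $E\Delta(u)(j)\ge E\ge\|\epsilon\|$.
- *Within $\pi\mu\pi$.* Here $z_1=m'_1$ and $z_4=m_4$. If $x(j)$ or $y(j)$ is $\omega$, then $z_4(j)$ or $z_1(j)$ is at least $N$. Otherwise $(E-i)\Delta(u)(j)-i\Delta(v)(j)\ge E\ge\|\epsilon\|$.
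- *Within $\sigma_4$.* Here $i=E$ and $z_1=m'_1$. If $y(j)=\omega$, then $z_1(j)\ge N$. Otherwise $-E\Delta(v)(j)\ge E\ge\|\epsilon\|$.
- *Within $v^E$.* This is symmetric to the first case, reading backwards from the final vector. ∎

## C Proof of Theorem 4.1

A fitting run of a scheme of size $s$ is *generic* if every block is pumpable, and every piece is $N(s)$-large and $N(s)$-rich for some backbone.

**Lemma C.1.** *Every run from $m_{in}$ to an element of $R$ is generic for some scheme of size at most $s^*$, where $s^*$ is Ackermannian in $s_0$.*

*Proof.* The *degree* of a block is the triple

$$\bigl(d-|I|,\ \dim V(G),\ \text{the number of entries }\omega\text{ in }x\text{ and }y\bigr).$$

Order degrees lexicographically, and number them $0,\dots,D-1$, where $D=(d+1)^2(2d+1)$.

The run fits the one-block scheme $(\emptyset,m_{in},G_0,y_{out})$, where $G_0$ has one vertex and a loop for each action. Its size $s_1$ is polynomial in $s_0$. As long as the run is not generic, choose an offending block and refine it by the first applicable case.

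1. *The block is not pumpable.* By Lemma A.2, some coordinate $j\notin I$ stays at most $H(s)$ on the piece. Add $j$ to $I$, record its value in the vertices, and cut the piece along the strongly connected components of the new graph.
2. *The piece is $N(s)$-rich for no backbone.* Cut it by Lemma A.3.
3. *The piece is not $N(s)$-large.* Replace an offending $\omega$ by the actual value.

In cases 1 and 2 each part gets its own block. The new vectors $x,y$ hold the actual values on the new set $I$ and are $\omega$ elsewhere, except that the first $x$ and the last $y$ also keep their old finite entries.

Each refinement replaces one block by blocks of smaller degree, so the process terminates. The new size is elementary in $\ell(s)$. It is therefore at most $F_k(s)$, where $k=d+c_2$ for a constant $c_2$.

Consider a sequence of refinements in which all but possibly the last refine blocks of degree below $j$. We claim that it takes size $s$ to at most $F_{k+j}(s)$. For $j=0$ there is at most one refinement. For $j+1$, the refinements before the last create no block of degree $j$, so at most $s$ of them refine such a block. Cutting after these gives at most $s+1$ sequences to which the claim for $j$ applies. The size is thus at most $F_{k+j}^{s+1}(s)=F_{k+j+1}(s)$.

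We can therefore take $s^*=F_{k+D}(s_1)$. ∎

For each element of $R$, choose a run to it and a scheme as in Lemma C.1. Its *kind* is this scheme together with one backbone per block witnessing richness. The number $W$ of kinds is elementary in $s^*$. Put

$$B=\max(3W,\ \ell(s^*)),$$

which is Ackermannian in $s_0$.

Let $r_1,\dots,r_4\in R$ have the same kind. By Lemma A.1, their scheme has a short fitting run, ending in some $r_0\in R$ with $\|r_0\|\le B$. Apply Lemma B.1 to each block, with the piece of this short run as $\sigma_0$.

The resulting runs join up across each connecting action $a$, because $4a-3a=a$. For the same reason they start at $m_{in}$ and end in a vector that agrees with the finite entries of $y_{out}$. Hence

$$r=r_1+r_2+r_3+r_4-3r_0\in R .$$

Now write a given vector as a sum of $h$ elements of $R$, with as few summands of norm above $B$ as possible. If there were more than $3W$ such summands, four would have the same kind. Replacing these by $r_0,r_0,r_0,r$ would preserve the sum and the number of summands, and would reduce the number of large ones. So there are at most $3W\le B$ of them. ∎
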